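\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\tn}[1]{\textnormal{#1}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ddp}{\tn{D}^{\tn{P}}}

\title{A Direct Hardness Proof for Rigorous\\ Explanations of Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Hardness Proof for Explanations of Decision Lists}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Decision lists (DLs) are a common choice when a classifier has to be
  read by people. Nevertheless, Ignatiev and Marques-Silva showed that
  an abductive explanation (AXp) of a DL cannot be found in polynomial
  time unless $\tn{P}=\tn{NP}$. Earlier proofs pass through an
  intermediate problem or an intermediate representation. This paper
  gives a direct proof, with no lemma and no case distinction. The
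  proof places one rule in front of a DNF formula and asks for an
  explanation of the all-ones instance. Its underlying observation
  about empty explanations is known, and so the gain over the shortest
  earlier argument is modest. Furthermore, the same list yields all the
  other hardness results of Ignatiev and Marques-Silva, including those
  for decision sets.
\end{abstract}

\section{Introduction} \label{sec:intro}

A decision list (DL)~\cite{rivest} classifies an instance by the first
of its rules that the instance satisfies. That rule is easy to read,
but it need not show which features are responsible for the
prediction. A rigorous answer is an abductive explanation (AXp), or
PI-explanation~\cite{scd,inms}, i.e.\ a subset-minimal set of features
whose values force the prediction. For decision trees, an AXp can be
found in polynomial time~\cite{iims}. In contrast, the main theorem of
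Ignatiev and Marques-Silva~\cite[Proposition~3]{ims} states that such
an algorithm for DLs would imply $\tn{P}=\tn{NP}$.

Several proofs of the theorem are known. The one in~\cite{ims} reduces
implicant testing for DNF formulas to implicant testing for DLs, and
then sketches a step from there to finding an AXp. Audemard et
al.~\cite{abbklm} prove hardness for propositional formulas and
translate these into DLs. The simplest route we know of uses the fact
that the empty set is an explanation exactly when the classifier is
constant. Cooper and Marques-Silva~\cite{cms} relate finding an AXp to
tautology testing for general families of classifiers. Ordyniak et
al.~\cite[Lemma~28 and Theorem~37]{oprs} relate it to the
\emph{homogeneity} problem, which concerns whether a model treats all
instances alike, and obtain hardness for DLs and decision sets (DSs)
with rules of bounded size (see also~\cite{oprs2}).

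This paper keeps the observation about the empty set, and dispenses
with the intermediate problem. A leading rule on a new variable fixes
the prediction in advance. As a result, the reduction only copies its
input, and its correctness is one chain of three equivalences. The
only result it assumes is Cook's theorem. Reading a DNF formula as a
DL goes back to Rivest~\cite{rivest} and is also done in~\cite{ims},
while adding a new variable is a standard device. The contribution is
thus a shorter arrangement of known ingredients.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:dl} proves the theorem, derives the companion
results of~\cite{ims}, and compares the proof with earlier ones.
Section~\ref{sec:conc} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Propositional Validity}

A \emph{term} is a conjunction of literals, and a \emph{DNF formula}
is a disjunction of terms. A formula is \emph{valid} if every
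assignment satisfies it. Deciding validity of a DNF formula is
coNP-complete, even with at most three literals per
term~\cite{cook,karp}. (This is the NP-completeness of 3-SAT, with the
formula negated.)

The class $\ddp$ consists of the intersections of a language in NP
with a language in coNP. Given DNF formulas $\psi$ and $\psi'$, it is
$\ddp$-complete to decide whether $\psi$ is valid and $\psi'$ is
not~\cite{py}. (This is SAT-UNSAT, with both formulas negated. It is
needed only for Proposition~\ref{prop:dp}.)

\subsection{Classifiers, Rules, and Explanations}

\subsubsection{Classification problems.}
The setting is that of~\cite{ims}. A finite set $\fml{F}$ of features,
each with a finite domain, determines the feature space $\mathbb{F}$,
which is the product of the domains. A classifier computes a total
function $\tau$ from $\mathbb{F}$ to a set of classes. Since we prove
lower bounds, it is enough to consider Boolean features and two
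classes, $\oplus=1$ and $\ominus=0$. We identify a feature with its
variable, and write $\ones$ for the instance $(1,\ldots,1)$.

\subsubsection{Decision lists \& decision sets.}
A \emph{rule} pairs a term with a class. A DL is a sequence of rules
followed by a default class. It predicts the class of the first rule
whose term is true, or the default class if there is none. In a DS the
rules are unordered. All the rules in this paper predict $\oplus$, and
the default is always $\ominus$. Hence rules never conflict, and they
compute the disjunction of their terms, whether read as a DL or as a DS.

\subsubsection{Explanations.}
A set $\fml{X}\subseteq\fml{F}$ is \emph{sufficient} for an instance
$\mathbf{v}\in\mathbb{F}$ if
\begin{equation} \label{eq:suff}
  \tau(\mathbf{x})=\tau(\mathbf{v})
  \quad\tn{for every $\mathbf{x}\in\mathbb{F}$ that agrees with
  $\mathbf{v}$ on $\fml{X}$.}
\end{equation}
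An \emph{AXp} of $\mathbf{v}$ is a subset-minimal sufficient set. One
always exists, because $\fml{F}$ is sufficient. As in~\cite{ims}, the
definitions do not exclude constant classifiers;
Remark~\ref{rem:nonconst} covers the convention that does.

\section{Hardness of Explaining Decision Lists} \label{sec:dl}

The AXps of an instance depend on the whole list, even when the very
first rule fires.

\begin{example}
  Consider three rules with terms $x_0$, $x_1$ and
  $\neg x_1\land x_2$, in this order. The first rule fires on
  $(1,1,1)$, and the AXps are $\{x_0\}$, $\{x_1\}$ and $\{x_2\}$. Now
  append a rule with term $\neg x_1\land\neg x_2$. The default becomes
  unreachable, and the only AXp is $\emptyset$. \qed
\end{example}

\subsection{The Reduction}

\begin{proposition} \label{prop:main}
  Unless $\tn{P}=\tn{NP}$, no polynomial-time algorithm finds an AXp
  for a given DL and instance. This holds already for Boolean
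  features, two classes, and at most three literals per rule.
\end{proposition}

\begin{proof}
  Given a DNF formula $\psi=t_1\lor\ldots\lor t_k$ with at most three
  literals per term, take a new variable $x_0$ and form the DL
  \[
    \boxed{
    \begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
      \tn{IF}      & x_0 & \tn{THEN }\oplus  & \\
      \tn{ELSE IF} & t_i & \tn{THEN }\oplus  & (i=1,\ldots,k)\\
      \tn{ELSE}    &     & \tn{THEN }\ominus &
    \end{array}}
  \]
  It computes $x_0\lor\psi$, and so predicts $\oplus$ on $\ones$. For
  any AXp $\fml{X}$ of $\ones$,
  \begin{equation} \label{eq:chain}
    \fml{X}=\emptyset
    \;\Leftrightarrow\; \emptyset\tn{ is sufficient}
    \;\Leftrightarrow\; x_0\lor\psi\tn{ is valid}
    \;\Leftrightarrow\; \psi\tn{ is valid}.
  \end{equation}
  The first step holds because $\fml{X}$ is a minimal sufficient set,
  the second is definition~\eqref{eq:suff}, and the third follows by
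  setting $x_0=0$. Hence a polynomial-time algorithm for finding an
  AXp would decide DNF validity in polynomial time, giving
  $\tn{P}=\tn{NP}$. \qed
\end{proof}

This completes the proof of the main theorem.

\subsection{Further Consequences}

\subsubsection{Satisfiability \& implicant tests.}
The list above predicts $\ominus$ somewhere iff $\psi$ is not valid.
Thus, deciding whether a DL ever predicts a given class is NP-hard,
and it is in NP because an instance can be guessed. Similarly, the
empty term entails the prediction $\oplus$ iff $\psi$ is valid, and so
implicant testing for DLs is coNP-hard. This recovers Propositions~1
and~2 of~\cite{ims}.

\subsubsection{Decision sets.}
The order of the rules played no role, and so
Proposition~\ref{prop:main} also holds for DSs. For these,
\cite[Proposition~4 and Remark~1]{ims} further derives $\ddp$-hardness
from a result on prime implicants~\cite{uvs} (see also~\cite{ghm}). It
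can instead be obtained by conjoining two copies of our list.

\begin{proposition} \label{prop:and}
  Let $f$ and $g$ be Boolean functions on disjoint feature sets
  $\fml{F}_1$ and $\fml{F}_2$, both true on $\ones$. Then $\fml{X}$ is
  an AXp of $\ones$ for $f\land g$ iff $\fml{X}\cap\fml{F}_1$ is one
  for $f$ and $\fml{X}\cap\fml{F}_2$ is one for $g$.
\end{proposition}

\begin{proof}
  Fixing the features in $\fml{X}$ to 1 forces $f\land g$ iff it
  forces both $f$ and $g$, i.e.\ iff $\fml{X}\cap\fml{F}_1$ is
  sufficient for $f$ and $\fml{X}\cap\fml{F}_2$ is sufficient for $g$.
  The two conditions concern disjoint parts of $\fml{X}$. Hence
  $\fml{X}$ is minimal iff both parts are. \qed
\end{proof}

\begin{proposition} \label{prop:dp}
  For both DSs and DLs, every problem in $\ddp$ can be decided in
  polynomial time with one call to an oracle that finds an AXp.
  Moreover, deciding whether a given set is an AXp is $\ddp$-complete.
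\end{proposition}

\begin{proof}
  Let $\psi$ and $\psi'$ be DNF formulas, with their variables renamed
  apart. Put $f=x_0\lor\psi$ and $g=x_0'\lor\psi'$, where $x_0$ and
  $x_0'$ are new. Conjoining each term of $f$ with each term of $g$
  gives a DS, and a DL, of quadratic size that computes $f\land g$. By
  Proposition~\ref{prop:and} and~\eqref{eq:chain}, an AXp of $\ones$
  avoids the features of $f$ iff $\psi$ is valid, and avoids those of
  $g$ iff $\psi'$ is valid. This proves the first claim.

  The set $\{x_0'\}$ is sufficient for $g$, and by~\eqref{eq:chain} it
  is minimal iff $\psi'$ is not valid. By Proposition~\ref{prop:and},
  it is therefore an AXp for $f\land g$ iff $\psi$ is valid and
  $\psi'$ is not, which proves $\ddp$-hardness. For membership,
  sufficiency is in coNP. Since supersets of sufficient sets are
  sufficient, a sufficient set $\fml{X}$ is minimal iff no
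  $\fml{X}\setminus\{x\}$ with $x\in\fml{X}$ is sufficient. This last
  condition is in NP, with one counterexample for each $x$. \qed
\end{proof}

\begin{remark} \label{rem:nonconst}
  Finding an AXp remains hard if classifiers are required to be
  non-constant. Add a new variable $z$ to the term of every rule in
  the proof of Proposition~\ref{prop:main}. The list then computes
  $(x_0\lor\psi)\land z$, which is never constant. By
  Proposition~\ref{prop:and} and~\eqref{eq:chain}, an AXp of $\ones$
  equals $\{z\}$ iff $\psi$ is valid.
\end{remark}

\subsubsection{Direct vs.\ earlier proofs.}
The route of~\cite{ims} has to turn an algorithm for finding an AXp
into a test for an arbitrary implicant. This takes a further argument,
since the AXp returned may be unrelated to the term under test. For
instance, $x_1$ is an implicant of $x_1\lor x_2$, yet on $(1,1)$ the
algorithm may return $\{x_2\}$. Proposition~\ref{prop:main} needs
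neither this step nor the separate translation stage
of~\cite{abbklm}.

The closest earlier arguments are those of~\cite{cms,oprs}, to which
the first two steps of~\eqref{eq:chain} should be credited. An empty
AXp shows that a classifier is constant, but does not show which
constant it is. If $\psi$ itself serves as the classifier, this must
be settled separately, e.g.\ by evaluating $\psi$ on the instance and
treating the two outcomes. The rule on $x_0$ settles it by
construction, for every $\psi$, at the price of one feature. The
saving over these arguments is limited to this step and to the
intermediate problem.

\section{Conclusions} \label{sec:conc}

This paper proves the hardness of finding an AXp of a DL in a single
step: an AXp of the all-ones instance for $x_0\lor\psi$ is empty
exactly when $\psi$ is valid. The proof streamlines the known argument
by empty explanations, and does not rest on a new principle. The same
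list accounts for the hardness of satisfiability and of implicant
testing for DLs, and two copies of it give the $\ddp$ results for both
DSs and DLs.

\end{document}
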